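# Local linear convergence of variable metric line search algorithms at nondegenerate nonsmooth minimizers on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a variable metric method with a Wolfe line search, using one subgradient for each search direction, converges R-linearly near every nondegenerate minimizer of a locally Lipschitz function on a Riemannian manifold. The metric may be updated by Shor's space dilation, or by the BFGS formula with one scalar clipped so that the determinant grows by a bounded factor larger than one. The line search includes a quadratic term of arbitrary positive weight, which can be omitted for strongly convex functions on $\mathbb R^n$. Nondegeneracy requires neither convexity nor Clarke regularity. It holds at all local minimizers of almost every linear perturbation of a locally Lipschitz semialgebraic function. If the objective is also weakly convex, a variant converges locally at a linear rate with one function and subgradient evaluation per iteration. The unclipped BFGS method is covered only conditionally.

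*Key words and phrases.* Riemannian manifolds, Lipschitz functions, BFGS, r-algorithm, Wolfe conditions, linear convergence.

*AMS Subject Classifications:* 49J52, 65K05, 90C53.

## 1. Introduction

The subject of this paper is the speed of variable metric methods near a minimizer at which the objective is not differentiable. Such minimizers are typical for maximum functions, eigenvalue functions and norms, both on linear spaces and on matrix manifolds.

On $\mathbb R^n$, a variable metric method takes a subgradient $g$ at the current point and a positive definite matrix $B$, and searches along $p=-B^{-1}g$ for a step $s$ satisfying the Wolfe conditions. It then revises $B$ using the change $y$ in the subgradient. The BFGS formula is

$$B^+=B-\frac{Bs(Bs)^T}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{1.1}$$

Shor's r-algorithm [22] instead dilates the space along $y$. In experiments on nonsmooth problems, both methods typically converge linearly [17, 22]. Lewis and Overton [17] posed the explanation of this behavior of BFGS as a challenge.

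Hosseini, Huang and Yousefpour [14] developed nonsmooth Wolfe conditions and a nonsmooth BFGS algorithm on Riemannian manifolds. Their convergence theorem assumes that the eigenvalues of all the matrices lie in a fixed compact subinterval of $(0,\infty)$. Their algorithm accordingly bounds $s^Ty/s^Ts$ from below and $y^Ty/s^Ty$ from above. They prove stationarity of accumulation points and observe good numerical performance, but obtain no rate.

Near a kink, however, a useful metric has to become arbitrarily ill-conditioned. We therefore measure the safeguard relative to the current metric, and impose

$$1<\theta\le \frac{\det B^+}{\det B}\le\Theta . \tag{1.2}$$

For (1.1) this ratio is $s^Ty/s^TBs$, so (1.2) can be enforced by rescaling $y$. We show that this is enough for a linear rate.

**Contribution.** We obtain four results for a class of updates that contains Shor's update and the BFGS update clipped as in (1.2).

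First, near a nondegenerate minimizer $x^*$, every run of the line search algorithm satisfies

$$f(x_k)-f(x^*)\le \operatorname{cond}(B_0)\,e^{-ck},$$

whichever Wolfe steps are chosen (Theorem 3.4). The line search is applied to the objective plus $\frac\gamma2\|s\|^2$, for any $\gamma>0$. For strongly convex functions on $\mathbb R^n$ one may take $\gamma=0$. The algorithm stores no bundle, solves no quadratic program, and knows neither the optimal value nor the structure of $f$. For positively homogeneous functions on $\mathbb R^n$ that are positive away from the origin, convergence is global, and the asymptotic factor $e^{-c/n}$ is independent of the function (Theorem 3.1).

Second, if $f$ is also weakly convex near $x^*$, a variant started near $x^*$ reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ function and subgradient evaluations (Theorem 3.6).

Third, restarting with occasional $\varepsilon$-subgradient steps gives global subsequential convergence to stationary points on compact level sets, and preserves the local rate (Corollary 3.7).

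Fourth, nondegeneracy follows from strict complementarity and quadratic growth for the usual composite functions (Proposition 4.1). It is generic for locally Lipschitz semialgebraic functions (Theorem 4.3).

Section 2 describes the algorithm and defines nondegeneracy. Section 3 proves the rates, and Section 4 verifies the hypothesis for the two classes of examples.

**Previous Work.** The rates proved in [17] concern special cases, such as the Euclidean norm in the plane with exact line search. Convergence theorems for unmodified BFGS on certain nonsmooth convex functions appear in [11, 24]. Failure and slow convergence are studied in [24, 25]. Shor proved a convergence theorem, without a rate, for a version of the r-algorithm on piecewise smooth functions [22]. Burke, Lewis and Overton [4] proved a linear rate for quadratics in two variables, and conjectured a rate independent of conditioning in all dimensions. For related dilation methods on smooth strongly convex functions, see [23].

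The closest rate theorem in a comparable nonconvex setting is that of Davis and Jiang [7]. Their Goldstein-type method needs $O(\log^3(1/\varepsilon))$ evaluations. Theorem 3.6 lowers the exponent from three to one, but its constant depends on the dimension and it assumes weak convexity; neither is true of [7]. Linear rates are also known for the serious steps of bundle methods [1], for the outer iterations of Goldstein-type methods [10], and for survey descent on strongly convex maximum functions when it is initialized in every smooth piece [13]. Cutting plane methods give linear rates under convexity. We know of no earlier linear rate for a BFGS-type or Shor-type method using single subgradients on a generic class of nonsmooth functions.

Comparing the determinant of a matrix with its size is a classical technique [20, 22], and determinant growth in nonsmooth BFGS and Shor updates is used in [12]. Scaled BFGS updates go back to [3, 19], and adding a multiple of $s$ to $y$ is an idea of [18]. The new ingredient here is a Lyapunov function built from an approximate Euler identity.

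## 2. Variable metric line search algorithms on Riemannian manifolds

Throughout, $M$ is an $n$-dimensional Riemannian manifold, $f:M\to\mathbb R$ is locally Lipschitz and bounded below, and $\partial f$ is the Clarke subdifferential. For a positive definite operator $B$ we write $B[e]=\langle e,Be\rangle$ and $\operatorname{cond}(B)=\lambda_{\max}(B)/\lambda_{\min}(B)$. We put $y^\flat=\langle y,\cdot\rangle$.

We use the geometric setting of [14, 15]. Thus $R:TM\to M$ is a smooth retraction, and $\mathcal T_s:T_xM\to T_{R_x(s)}M$ is a linear isometry satisfying the locking condition

$$\mathcal T_s s=\beta_s\,DR_x(s)s,\qquad \beta_s=\frac{\|s\|}{\|DR_x(s)s\|},\qquad \beta_0=1.$$

We also assume that $\mathcal T_s=I+O(\|s\|)$ in local coordinates, locally uniformly in $x$. Every locally Lipschitz vector transport has this property. On $\mathbb R^n$ we always take $R_x(s)=x+s$ and $\mathcal T_s=I$.

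For $\xi\in T_{R_x(s)}M$, put $\hat\xi=\beta_s^{-1}\mathcal T_s^{-1}\xi\in T_xM$. If $s=\alpha p$ with $\alpha\ge0$, then

$$\langle\hat\xi,p\rangle=\langle\xi,DR_x(\alpha p)p\rangle. \tag{2.1}$$

### 2.1. Step length

Fix $0<c_1<c_2<1$ and $\gamma\ge0$. Given $0\ne g\in\partial f(x)$ and a positive definite $B$, we always write

$$p=-B^{-1}g,\qquad q=-\langle g,p\rangle=B[p]>0.$$

**Definition 2.1** (Wolfe conditions). *A step $s=\alpha p$ with $\alpha\ge0$, together with $\xi\in\partial f(R_x(s))$, satisfies the Wolfe conditions if*

$$f(R_x(s))+\tfrac\gamma2\|s\|^2\le f(x)-c_1\alpha q, \tag{2.2}$$

$$\langle\hat\xi+\gamma s,p\rangle\ge-c_2q. \tag{2.3}$$

These are the Armijo and curvature conditions for $f(R_x(s))+\frac\gamma2\|s\|^2$. We allow $\alpha=0$ because $p$ need not be a descent direction at a kink.

**Proposition 2.2.** *A pair satisfying the Wolfe conditions exists.*

*Proof.* The function $\alpha\mapsto f(R_x(\alpha p))+\frac\gamma2\alpha^2\|p\|^2+c_1\alpha q$ tends to infinity, so it has a minimizer $\alpha$ on $[0,\infty)$. Comparison with $0$ gives (2.2). The right difference quotients at $\alpha$ are nonnegative. Hence the Clarke derivative of $f$ at $R_x(\alpha p)$ in the direction $DR_x(\alpha p)p$ is at least $-\gamma\alpha\|p\|^2-c_1q$. A subgradient attaining this derivative satisfies (2.3), by (2.1). □

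### 2.2. Updates of the metric

Fix $\theta>1$ and $\Theta\ge\theta$. Given $y\in T_xM$ with $\langle y,p\rangle>0$, normalize it by

$$w=\frac{q}{\langle y,p\rangle}\,y,\qquad\text{so that }\langle w,p\rangle=q.$$

**Definition 2.3** (Dilating update). *A positive definite operator $B^+$ is a dilating update of $B$ for $(g,y)$ if*

$$B^+\preceq B+\Theta\,\frac{ww^\flat}{q}\qquad\text{and}\qquad \det B^+\ge\theta\det B. \tag{2.4}$$

**Lemma 2.4.** *The following updates are dilating:*

$$B^+=B-\frac{gg^\flat}{q}+\tau\,\frac{ww^\flat}{q},\qquad \theta\le\tau\le\Theta, \tag{2.5}$$

$$B^+=B+(\theta-1)\,\frac{yy^\flat}{\langle y,B^{-1}y\rangle}. \tag{2.6}$$

*Proof.* Take a $B$-orthonormal basis whose first vector is $p/\sqrt q$. In this basis the form $B-gg^\flat/q$ has matrix $\operatorname{diag}(0,1,\dots,1)$, and the first component of $w^\flat/\sqrt q$ is $1$. Hence (2.5) is positive definite with determinant ratio $\tau$. Its upper bound in (2.4) is immediate.

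The determinant ratio of (2.6) is $\theta$. The formula is unchanged when $y$ is replaced by $w$, and $q^2=\langle w,p\rangle^2\le q\langle w,B^{-1}w\rangle$. This gives the upper bound. □

Formula (2.6) is Shor's update. Formula (2.5) with $\tau=\langle s,y\rangle/B[s]$ is exactly (1.1). The *clipped BFGS update* takes for $\tau$ the point of $[\theta,\Theta]$ nearest to this ratio, and $\tau=\Theta$ if $s=0$. Both updates can be applied to $B^{-1}$ in $O(n^2)$ operations.

### 2.3. A minimization algorithm

**Algorithm 1** (A variable metric line search algorithm).

> **Input:** $x_0\in M$, $g_0\in\partial f(x_0)$, and a positive definite $B_0$.
>
> For $k=0,1,\dots$:
>
> 1. If $g_k=0$, stop. Otherwise put $p_k=-B_k^{-1}g_k$.
> 2. Find $s_k=\alpha_kp_k$ and $\xi_k$ satisfying (2.2) and (2.3).
> 3. Put $y_k=\hat\xi_k+\gamma s_k-g_k$, and let $B_k^+$ be a dilating update of $B_k$ for $(g_k,y_k)$.
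> 4. Set $x_{k+1}=R_{x_k}(s_k)$, $g_{k+1}=\xi_k$ and $B_{k+1}=\mathcal T_{s_k}B_k^+\mathcal T_{s_k}^{-1}$.

By (2.3),

$$\langle y_k,p_k\rangle\ge(1-c_2)q_k, \tag{2.7}$$

so Step 3 is well defined. The transports are isometries, so (2.4) gives

$$\lambda_{\max}(B_k)\ge(\det B_k)^{1/n}\ge\theta^{k/n}\lambda_{\min}(B_0). \tag{2.8}$$

### 2.4. Nondegenerate minimizers

In a chart we regard a subgradient $\xi$ as the linear form $\xi(e)=\langle\xi,e\rangle$. These forms are the Clarke subgradients of the coordinate expression of $f$. Euclidean norms in coordinates are denoted by $|\cdot|$.

**Definition 2.5** (Nondegenerate minimizer). *Let $\Delta=f-f(x^*)$. The point $x^*$ is a nondegenerate minimizer if there are a $C^2$ chart centered at $x^*$, an orthogonal splitting $\mathbb R^n=U\oplus V$ with coordinates $x=(u,v)$, and a constant $C$, such that for all $x$ near $0$ and all $\xi\in\partial f(x)$:*

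- **(N1)** $|u|^2+|v|\le C\Delta(x)$;
- **(N2)** $|\xi_U|\le C|x|$, *where $\xi_U$ is the restriction of $\xi$ to $U$;*
- **(N3)** $\xi(Z(x))=(1+o(1))\Delta(x)$ *as $x\to0$, uniformly in $\xi$, where $Z(u,v)=(u/2,v)$.*

The model is $|u|^2+|v|$, for which (N3) is Euler's identity. Either subspace may be trivial, and the kink may be curved, as in the nonconvex function $u^2+10|v-u^2|$. The notation follows the $\mathcal{VU}$-decomposition of [16]. For semialgebraic functions, (N3) follows from the other two conditions (Lemma 4.2).

## 3. Linear convergence on Riemannian manifolds

By (2.8), $B_k$ grows geometrically. We shall show that such growth is possible only if $f(x_k)-f(x^*)$ decays geometrically.

### 3.1. Homogeneous functions

We begin with the case in which Euler's identity is exact. Put

$$\Theta'=\frac{\Theta}{(1-c_2)^2},\qquad A=2+\frac2{c_1}+\frac{1+\Theta'}{c_1^2}.$$

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, positive away from $0$, and positively homogeneous of degree $\nu\ge1$. Run Algorithm 1 with $\gamma=0$ from $x_0\ne0$. Let $L$ bound the subgradients on $\{f\le f(x_0)\}$, and put $\chi=L\|x_0\|/f(x_0)$. Then*

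$$\left(\frac{f(x_k)}{f(x_0)}\right)^{A}\le\operatorname{cond}(B_0)\,(1+4\Theta'\chi^2k)\,\theta^{-k/n}.$$

*Proof.* Write $f_j=f(x_j)$ and $a_j=B_j[x_j]$. We may assume $f_k>0$. The identity $\langle\xi,x\rangle=\nu f(x)$ holds for gradients, and therefore for all $\xi\in\partial f(x)$. By Cauchy–Schwarz,

$$\frac1{q_j}\le\frac{a_j}{\nu^2f_j^2}. \tag{3.1}$$

For $j<k$, put $\varrho=1-f_{j+1}/f_j$ and $d=\alpha_jq_j$. By (2.2), $d\le\varrho f_j/c_1$. Thus $B_j[s_j]=d^2/q_j\le a_j\varrho^2/c_1^2$. Moreover,

$$|\langle y_j,x_{j+1}\rangle|=|\nu(f_{j+1}-f_j)+d|\le\nu\varrho f_j/c_1,$$

because the two terms have opposite signs. From (2.4), (2.7) and (3.1),

$$a_{j+1}\le a_j\left[\Big(1+\frac{\varrho}{c_1}\Big)^2+\frac{\Theta'\varrho^2}{c_1^2}\right]\le a_je^{(A-2)\varrho}\le a_j\Big(\frac{f_j}{f_{j+1}}\Big)^{A-2}.$$

Consequently $1/q_j\le\lambda_{\max}(B_0)\|x_0\|^2f_0^{-2}(f_0/f_k)^A$ for $j<k$. Summing the upper bounds in (2.4), and using $\|y_j\|\le2L$, gives

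$$\lambda_{\max}(B_k)\le\lambda_{\max}(B_0)(1+4\Theta'\chi^2k)(f_0/f_k)^A.$$

Now apply (2.8). □

The asymptotic factor is thus at most $\theta^{-1/(An)}$, for example on every norm. On a positive definite quadratic, exact line search satisfies the Wolfe conditions with $c_1=1/2$. In that case the theorem gives the r-algorithm a rate bound independent of conditioning, of the kind conjectured in [4].

### 3.2. A Lyapunov function

Let $x^*$ be a nondegenerate minimizer. We identify nearby points and tangent vectors with their coordinates in the chart of Definition 2.5. For $x$ near $0$ and small $s$, the Riemannian and coordinate norms are equivalent, and

$$|R_x(s)-x-s|\le C|s|^2,\qquad |\mathcal T_s^{\pm1}-I|\le C|s|,\qquad|\beta_s^{-1}-1|\le C|s|. \tag{3.2}$$

From now on, $C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ depend only on $f$, the chart, the geometry and the parameters of the algorithm. They do not depend on the run or on the number $\delta\in(0,1]$, which is chosen later. They remain valid when neighborhoods are shrunk.

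Given $\delta$, put $\omega=\sqrt\delta/2$. By (N3) there is a closed coordinate ball $\Omega$ about $0$ on which

$$|\xi(Z(x))-\Delta(x)|\le\omega\Delta(x)\qquad\text{for all }\xi\in\partial f(x). \tag{3.3}$$

Let $W=\{x\in\Omega:\Delta(x)<t_0\}$, where $t_0\le\min\{e^{-1},c_1/2\}$. By (N1), we may take $t_0$ so small that all steps of length at most $C_0\sqrt{t_0}$ from $W$ end in $\frac12\Omega$. Here $C_0$ is the constant in the hypothesis of Lemma 3.2 below.

For $0<t\le1$, define a norm and its dual by

$$\|e\|_t^2=\frac{|e_U|^2}{t}+\frac{|e_V|^2}{t^2},\qquad \|\xi\|_{t,*}^2=t|\xi_U|^2+t^2|\xi_V|^2.$$

The norm $\|e\|_t$ increases as $t$ decreases, and

$$|e|/\sqrt t\le\|e\|_t\le|e|/t. \tag{3.4}$$

Let $x\in W$ with $\Delta=\Delta(x)>0$. By (N1), $|x|\le C\sqrt\Delta$ and $\|Z(x)\|_\Delta\le C$. For a positive definite $B$ on $T_xM$, put

$$a=B[Z(x)],\qquad \ell=\max_{\|e\|_\Delta=1}B[e],\qquad \Psi(x,B)=a+\delta\ell.$$

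Note that $a\le C\ell$. For $g\in\partial f(x)$, (3.3) gives $g(Z(x))\ge\Delta/2$. In particular $g\ne0$, and Cauchy–Schwarz gives

$$1/q\le4a/\Delta^2. \tag{3.5}$$

Every dilating update therefore satisfies

$$B^+[e]\le B[e]+4\Theta a\,\frac{w(e)^2}{\Delta^2}\qquad\text{for all }e. \tag{3.6}$$

Inequality (3.6) controls the growth of the whole matrix by the single number $a$. The next lemma will show that $a$ hardly changes in a step that makes little progress, even if the step crosses a kink.

**Lemma 3.2.** *Let $x\in W$, $\Delta=\Delta(x)>0$ and $g\in\partial f(x)$. Suppose $|s|\le C_0r\sqrt\Delta$ with $0\le r\le1$. Put $\tilde x=R_x(s)$ and $\tilde\Delta=\Delta(\tilde x)$. Let $\xi\in\partial f(\tilde x)$ and $y=\hat\xi+\gamma's-g$, where $0\le\gamma'\le C_0$. Then:*

- (a) $\|\hat\xi\|_{\Delta,*}+\|y\|_{\Delta,*}\le C\Delta$;
- (b) $\mathcal T_s^{-1}Z(\tilde x)=Z(x)+s+e$, *where* $\|e\|_\Delta\le Cr$;
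- (c) $|y(Z(x)+s)|\le|\tilde\Delta-\Delta|+|g(s)|+C(r+\omega)(\Delta+\tilde\Delta)$.

*Proof.* We have $|x|+|\tilde x|\le C\sqrt\Delta$. By (N2) and the Lipschitz bound on subgradients, $g$ and $\xi$ have dual norms at most $C\Delta$. As a linear form, $\hat\xi=\beta_s^{-1}\xi\circ\mathcal T_s$. By (3.2), the forms $\hat\xi-\xi$ and $\gamma's^\flat$ have Euclidean norm $O(|s|)$, and hence dual norm $O(r\Delta)$. This proves (a).

The map $Z$ is linear, and $Z(s)=s-s_U/2$. By (3.2),

$$\mathcal T_s^{-1}Z(\tilde x)=Z(x)+s-\tfrac12s_U+O\big(|s|^2+|s||\tilde x|\big).$$

The remainder has Euclidean norm $O(r\Delta)$, and $\|s_U\|_\Delta\le C_0r$. Now (b) follows from (3.4).

Using (a), (b), (3.2) and (3.3), we obtain

$$\hat\xi(Z(x)+s)=\beta_s^{-1}\xi(Z(\tilde x))-\hat\xi(e)=\tilde\Delta+O\big((r+\omega)\tilde\Delta+r\Delta\big).$$

Also $g(Z(x)+s)=\Delta+g(s)+O(\omega\Delta)$ and $\langle s,Z(x)+s\rangle=O(r\Delta)$. These three estimates give (c). □

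**Lemma 3.3.** *Let $x\in W$, $s=\alpha p$ with $\alpha\ge0$, and $\tilde x=R_x(s)$. Suppose that $\tilde\Delta>0$ and*

$$\alpha q+|s|^2\le C(\Delta-\tilde\Delta). \tag{3.7}$$

*Let $B^+$ be either $B$ or an update made as in Algorithm 1, and put $\tilde B=\mathcal T_sB^+\mathcal T_s^{-1}$. Then $\tilde x\in W$ and*

$$\log\frac{\Psi(\tilde x,\tilde B)}{\Psi(x,B)}\le C\delta+\frac{C}{\delta^2}\log\frac{\Delta}{\tilde\Delta}.$$

*Proof.* Put $r^2=1-\til\Delta/\Delta$, so that $0\le r\le1$. By (3.7), Lemma 3.2 applies and $\tilde x\in W$. If $B^+=B$, put $w=0$ below.

Let $z=\mathcal T_s^{-1}Z(\tilde x)$. We have $|g(s)|=\alpha q\le Cr^2\Delta$. By (3.5),

$$B[s]=(\alpha q)^2/q\le Cr^4a.$$

Lemma 3.2(b) and $a\le C\ell$ now give $\sqrt{B[z]}\le\sqrt a+Cr\sqrt\ell$. By (2.7) and the three parts of Lemma 3.2,

$$\|w\|_{\Delta,*}\le C\Delta,\qquad |w(z)|\le C(r+\omega)\Delta.$$

Let $\tilde a,\tilde\ell$ be the quantities belonging to $(\tilde x,\tilde B)$, and write $\Psi=\Psi(x,B)$. From (3.6), Young's inequality and $\omega^2\le\delta$,

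$$\tilde a=B^+[z]\le(1+\delta)a+\frac{Cr^2}{\delta}\ell+C(r^2+\delta)a\le a+C\Big(\delta+\frac{r^2}{\delta^2}\Big)\Psi .$$

By (3.2) and (3.4), every vector $e$ satisfies

$$\|\mathcal T_s^{-1}e\|_\Delta\le\big(1+C|s|/\sqrt\Delta\big)\|e\|_\Delta\le(1+Cr)\|e\|_{\tilde\Delta}.$$

Hence (3.6) also gives $\tilde\ell\le(1+Cr)^2(\ell+Ca)$, and therefore

$$\delta\tilde\ell\le\delta\ell+C(r+\delta)\Psi .$$

Add the bounds for $\tilde a$ and $\delta\tilde\ell$. The result follows from $r\le\delta+r^2/\delta$ and $r^2\le\log(\Delta/\tilde\Delta)$. □

### 3.3. The main theorem

**Theorem 3.4.** *Let $x^*$ be a nondegenerate minimizer of $f$. Suppose that $\gamma>0$, or that $M=\mathbb R^n$ and $f$ is strongly convex. Then there are a neighborhood $W$ of $x^*$ and a constant $c>0$ such that every run of Algorithm 1 with $x_0\in W$ satisfies*

$$f(x_k)-f(x^*)\le\operatorname{cond}(B_0)\,e^{-ck} \tag{3.8}$$

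*for all its iterates. Unless the run reaches a value below $f(x^*)$, it stays in $W$ and either stops at $x^*$ or converges to $x^*$ R-linearly.*

*In particular, every run that has $x^*$ as an accumulation point converges to $x^*$ R-linearly.*

*Proof.* Every step satisfies $\alpha q+\|s\|^2\le C(f(x)-f(\tilde x))$. For $\gamma>0$ this follows from (2.2). If $f$ is $\mu$-strongly convex, use (2.2) together with

$$\alpha q=-\langle g,s\rangle\ge f(x)-f(x+s)+\tfrac\mu2\|s\|^2\ge\tfrac\mu2\|s\|^2.$$

By induction, the run stays in $W$ and satisfies (3.7) as long as its values are at least $f(x^*)$.

Write $\Delta_j=\Delta(x_j)$ and $\Psi_j=\Psi(x_j,B_j)$. Inequality (3.8) is trivial if $\Delta_k\le0$. Assume $\Delta_k>0$, and put $m=\log(1/\Delta_k)\ge1$. Summing Lemma 3.3 gives

$$\log(\Psi_k/\Psi_0)\le C_1\delta k+C_1\delta^{-2}m. \tag{3.9}$$

By (3.4),

$$\Psi_0\le C\lambda_{\max}(B_0),\qquad \lambda_{\max}(B_k)\le\frac{C\Psi_k}{\delta\Delta_k^2}.$$

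Combining these inequalities with (2.8) yields, for some $C_2\ge1$,

$$\frac{k\log\theta}{n}\le\log\operatorname{cond}(B_0)+C_1\delta k+C_2\delta^{-2}m.$$

Now choose $\delta=\min\{1,\log\theta/(2nC_1)\}$. This choice also fixes $W$. We obtain

$$m\ge\frac{\delta^2\log\theta}{2nC_2}\,k-\log\operatorname{cond}(B_0),$$

which is (3.8).

By (N1), $|x_k|^2\le C\Delta_k$ in $W$. By (3.3), the algorithm can stop in $W$ only at $x^*$. Finally, if $x^*$ is an accumulation point, then monotonicity gives $f(x_k)\ge f(x^*)$ for all $k$, and the result applies from any iterate lying in $W$. □

**Remark 3.5.** The requirement $\theta>1$ cannot be dropped from Definition 2.3. With $\theta=1$ one could keep $B_k=I$. For $f=u^2+|v|$, the algorithm could then remain forever at $(u,0)$ with $0<u<1/2$, alternating between the subgradients $(2u,\pm1)$ with $\alpha_k=0$.

The proof, however, needs only cumulative growth of the determinant. Consider a run with the unclipped formula (1.1) that converges to $x^*$, under the other hypotheses of Theorem 3.4. The same proof shows that it converges R-linearly if the ratios $\det B_{k+1}/\det B_k$ are bounded above and $\liminf_k k^{-1}\log\det B_k>0$. We do not prove that unclipped runs have these properties.

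### 3.4. One evaluation per iteration

Theorem 3.4 counts line searches, and a line search may need many evaluations. The next algorithm makes just one trial along each direction and updates the metric when the trial fails.

**Algorithm 2** (A single-trial algorithm).

> **Input:** $x_0,g_0,B_0$ as before, $\gamma>0$ and $\sigma_0=1$.
>
> For $k=0,1,\dots$:
>
> 1. If $g_k=0$, stop. Otherwise put $s_k=\alpha_kp_k$, where $\alpha_k>0$ solves $\alpha_kq_k+\gamma\alpha_k^2\|p_k\|^2=\sigma_k$.
> 2. At $\tilde x=R_{x_k}(s_k)$, evaluate $f(\tilde x)$ and any $\xi\in\partial f(\tilde x)$.
> 3. If $f(\tilde x)\le f(x_k)-c_1\sigma_k$, accept the trial. Set $x_{k+1}=\tilde x$, $g_{k+1}=\xi$, $B_{k+1}=\mathcal T_{s_k}B_k\mathcal T_{s_k}^{-1}$ and $\sigma_{k+1}=2\sigma_k$.
> 4. Otherwise reject it. Put $y_k=\hat\xi+\gamma_ks_k-g_k$, with the least $\gamma_k\ge0$ such that $\langle y_k,s_k\rangle\ge f(\tilde x)-f(x_k)+\sigma_k$. Let $B_{k+1}$ be a dilating update of $B_k$ for $(g_k,y_k)$. Set $x_{k+1}=x_k$, $g_{k+1}=g_k$ and $\sigma_{k+1}=\sigma_k/2$.

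In Step 4 we have $\langle y_k,s_k\rangle>(1-c_1)\sigma_k$, so the update is well defined.

We call $f$ *weakly convex near $x^*$* if $f+\rho|\cdot|^2$ is convex near $0$ in the chart, for some $\rho$. The algorithm does not need to know $\rho$.

**Theorem 3.6.** *Let $x^*$ be a nondegenerate minimizer near which $f$ is weakly convex. Then there are a neighborhood $W$ of $x^*$ and $c>0$ such that every run of Algorithm 2 with $x_0\in W$ satisfies (3.8). Unless the run reaches a value below $f(x^*)$, it stays in $W$ and either stops at $x^*$ or converges to $x^*$ R-linearly.*

*Proof.* Fix $k$ with $\Delta_k>0$, and put $m=\log(1/\Delta_k)$. Accepted trials satisfy (3.7). Hence the iterates up to $x_k$ lie in $W$, and Lemma 3.3 applies to the accepted trials.

An accepted trial has $\sigma_j\le\Delta_j/c_1\le1/2$. Thus $\sigma_j\le1$ for all $j\le k$, and at least half of the first $k$ trials are rejected. So (2.8) holds with $\sqrt\theta$ in place of $\theta$. It suffices to establish (3.9), after which the proof of Theorem 3.4 applies.

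*Bounds for a rejected trial.* We omit the iteration index. Weak convexity and (3.2) give

$$\hat\xi(s)\ge f(\tilde x)-f(x)-C|s|^2$$

for $|s|$ below a fixed radius. Since $\|s\|^2\le1/\gamma$, all trial points lie in a fixed compact set. The inequality therefore holds for the remaining $s$ too, with a larger $C$. As $-g(s)=\sigma-\gamma\|s\|^2$, it follows that the coefficients $\gamma_j$ are bounded by a constant.

Put $d=\alpha q$, $t=\langle y,s\rangle$ and $r^2=\sigma/\Delta$. Then $|s|\le Cr\sqrt\Delta$. The rejection test and Step 4 give

$$d\le\sigma\le\frac{t}{1-c_1},\qquad|\tilde\Delta-\Delta|\le Ct,\qquad w=\frac dt\,y. \tag{3.10}$$

*Rejected trials with $r\le1$.* Lemma 3.2 and (3.10) give $\|w\|_{\Delta,*}\le C\Delta$ and

$$|y(Z(x))|\le t+|y(Z(x)+s)|\le Ct+C(r+\omega)\Delta.$$

Since $d\le r^2\Delta$, we get $|w(Z(x))|\le C(r+\omega)\Delta$. By (3.6), the update increases $a$ by at most $C(r^2+\delta)a$ and $\ell$ by at most $Ca$. Hence $\log\Psi$ increases by at most $C(\delta+r^2)$.

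*Consecutive rejections.* Consider a maximal string of rejections among the first $k$ trials, and let $r_0$ be its first value of $r$. Along the string, $x$ and $g$ are fixed, and $r^2$ is halved each time.

Suppose $r_0>1$. The trials with $r>1$ are then the first $N$ of the string, where $N\le1+\log_2r_0^2$. For these trials, $|\hat\xi_U|\le C(|x|+|s|)$. This follows from (N2) and (3.2) for small $s$, and from boundedness otherwise. Thus $\|w\|_{\Delta,*}\le Cr_0\Delta$.

By (2.4), $B^+[p]\le(1+\Theta)q$. Cauchy–Schwarz then gives

$$\langle g,(B^+)^{-1}g\rangle\ge\frac{\langle g,p\rangle^2}{B^+[p]}\ge\frac q{1+\Theta}.$$

So $1/q$ grows by a factor of at most $1+\Theta$ at each rejection. Let $a$ be the value at the start of the string. By (2.4) and (3.5), the first $N$ updates together add at most

$$CN(1+\Theta)^Nr_0^2\,a\,\|e\|_\Delta^2$$

to $B[e]$. They therefore multiply $\Psi$ by at most $(1+r_0^2)^C$.

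For any $r_0$, the values $r^2\le1$ in the string sum to at most $2\min\{1,r_0^2\}$. A string of length $J$ thus increases $\log\Psi$ by at most

$$C\delta J+C\log(1+r_0^2).$$

*Summation.* If a string follows an accepted step from level $\Delta'$ to level $\Delta$, then its first $\sigma$ is at most $2(\Delta'-\Delta)/c_1$. By Bernoulli's inequality,

$$\log(1+r_0^2)\le\frac2{c_1}\log\frac{\Delta'}{\Delta}.$$

These terms sum to at most $2m/c_1$. A string starting at iteration $0$ has $\log(1+r_0^2)=\log(1+1/\Delta_0)\le2m$. Adding the contributions of the accepted trials proves (3.9). □

### 3.5. Global convergence

We do not claim that Algorithms 1 and 2 approach stationary points from arbitrary starting points. A small number of $\varepsilon$-subgradient steps, as in [14], supplies this property. Put

$$\partial_\varepsilon f(x)=\operatorname{cl\,conv}\{\hat\xi:\ \|s\|\le\varepsilon,\ \xi\in\partial f(R_x(s))\}.$$

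If the shortest element $g$ of this set is nonzero, then Lebourg's mean value theorem and (2.1) give

$$f\big(R_x(-\varepsilon g/\|g\|)\big)\le f(x)-\varepsilon\|g\|; \tag{3.11}$$

compare [14, Theorem 2.13].

**Algorithm 3** (A restarted algorithm).

> For $j=1,2,\dots$:
>
> 1. Take the steps in (3.11), with $\varepsilon=1/j$, until $\operatorname{dist}(0,\partial_{1/j}f(x))\le1/j$. Call the resulting point $z_j$.
> 2. Starting from $z_j$ with $B_0=I$, perform $2^j$ iterations of Algorithm 1 or Algorithm 2.

**Corollary 3.7.** *Suppose that $\{f\le f(x_0)\}$ is compact and that Algorithm 3 does not stop at a stationary point. Then every accumulation point of $\{z_j\}$ is stationary, and only $O(\log^3k)$ of the first $k$ steps are $\varepsilon$-subgradient steps.*

*If one of these accumulation points satisfies the hypotheses of Theorem 3.4 (for Algorithm 1) or Theorem 3.6 (for Algorithm 2), then the whole sequence converges to it R-linearly in the total number of steps.*

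*Proof.* By (3.11), Step 1 of round $j$ takes at most $j^2(f(x_0)-\inf f)$ steps. The first $k$ steps involve $O(\log k)$ rounds, which gives the count.

If an accumulation point $\bar x$ were not stationary, some direction would strictly separate $\partial f(\bar x)$ from $0$. By upper semicontinuity of $\partial f$ and (3.2), it would separate $\partial_{1/j}f(z_j)$ from $0$ by a fixed margin along a subsequence. This contradicts Step 1.

Finally, let $x^*$ be an accumulation point satisfying the stated hypotheses. All values are at least $f(x^*)$, and $z_j\in W$ for arbitrarily large $j$. For large $j$, a descent step of length $1/j$ from $W$ ends in $\Omega$, and hence in $W$. So the iterates eventually stay in $W$. By (3.8), the gap after round $j$ is then at most $e^{-c2^j}$. Only $O(2^j)$ steps are taken up to the end of round $j+1$. Monotonicity and (N1) complete the proof. □

## 4. Examples of nondegenerate minimizers

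### 4.1. Composite functions

**Proposition 4.1.** *Suppose that, in a chart centered at $x^*$, we have $f=f_0+h\circ F$, where $f_0$ and $F$ are $C^2$, $F(0)=0$, and $h$ is finite and sublinear. Assume that $0\in\operatorname{ri}\partial f(x^*)$ and that $\Delta(x)\ge\mu|x|^2$ near $0$, for some $\mu>0$. Then $x^*$ is a nondegenerate minimizer.*

*Proof.* Let $K=\partial h(0)$. Affine maps preserve relative interiors, so there is $\bar\zeta\in\operatorname{ri}K$ with $\nabla f_0(0)+DF(0)^T\bar\zeta=0$. Put

$$\mathcal L=f_0-f_0(0)+\langle\bar\zeta,F\rangle.$$

Let $G$ be the orthogonal projection of $F$ onto the span of $K-\bar\zeta$, and let $\tilde h$ be the support function of $K-\bar\zeta$. Then, for some $c>0$,

$$\Delta=\mathcal L+\tilde h(G),\qquad \nabla\mathcal L(0)=0,\qquad\tilde h(G)\ge c|G|.$$

Take $U=\ker DG(0)$ and $V=U^\perp$. Taylor expansion gives $\Delta(x)\ge c'|v|-C|x|^2$ with $c'>0$. Together with quadratic growth, this proves (N1).

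Every subgradient has the form $\xi=\nabla\mathcal L(x)+DG(x)^T\zeta$, where $\zeta\in K-\bar\zeta$ and $\langle\zeta,G(x)\rangle=\tilde h(G(x))$. This gives (N2).

For (N3), let $P$ be any $C^2$ map with $P(0)=0$ and $DP(0)U=0$. By (N1), $|u|=O(\sqrt\Delta)$ and $|v|=O(\Delta)$. Hence both $P(x)$ and $DP(x)Z(x)$ equal

$$DP(0)v+\tfrac12D^2P(0)[u,u]+o(\Delta).$$

Applying this to $\mathcal L$ and $G$ gives $\xi(Z(x))=\mathcal L(x)+\langle\zeta,G(x)\rangle+o(\Delta)=\Delta+o(\Delta)$. □

These functions are weakly convex, so Theorems 3.4 and 3.6 both apply. The class includes finite maxima of smooth functions, smooth functions with an $\ell_1$ penalty, and largest eigenvalues of smooth symmetric matrix functions; see [21].

The bounding box volume minimized in [14] is, where positive, locally a finite maximum of smooth functions on the orthogonal group. It is therefore covered at every minimizer with positive volume, quadratic growth and $0\in\operatorname{ri}\partial f$.

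### 4.2. Generic semialgebraic functions

We work in an o-minimal structure on the real field; the reader may take "definable" to mean "semialgebraic". We use definable choice, monotonicity and cell decomposition [8]. We also use two facts about a definable locally Lipschitz function $F:\mathbb R^n\to\mathbb R$.

- *Chain rule* [6]. Along every absolutely continuous curve, for almost every $t$, we have $(F\circ x)'(t)=\langle\xi,x'(t)\rangle$ for all $\xi\in\partial F(x(t))$.
- *Projection formula* [2, 5]. There is a finite partition of $\mathbb R^n$ into definable $C^2$ manifolds, called strata, on each of which $F$ is $C^2$, with the following property. For each $\bar x$ in a stratum $S$ there is $C$ such that, for all $x$ near $\bar x$ and $\xi\in\partial F(x)$,

$$|\operatorname{proj}_{T_{\bar x}S}\xi-\operatorname{grad}(F|_S)(\bar x)|\le C|x-\bar x|.$$

**Lemma 4.2.** *If the coordinate expression of $f$ is definable, then (N1) and (N2) imply (N3).*

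*Proof.* Suppose (N3) fails. By definable choice there are $\eta>0$ and a definable curve $(x(t),\xi(t))$, which is $C^1$ for small $t>0$, such that

$$\Delta(x(t))=t,\qquad\xi(t)\in\partial f(x(t)),\qquad|\xi(t)(Z(x(t)))-t|\ge\eta t.$$

A bounded definable function $h$ satisfies $th'(t)\to0$ as $t\downarrow0$. Indeed, the limit exists in the extended reals, and a nonzero limit would make $h$ unbounded.

By (N1), this applies to the components of $u(t)/\sqrt t$ and $v(t)/t$. It gives

$$tu'=u/2+o(\sqrt t),\qquad tv'=v+o(t).$$

By (N2), $|\xi_U(t)|=O(\sqrt t)$, and $\xi_V(t)$ is bounded. The chain rule now yields, for almost every small $t$,

$$t=\xi(t)(tx'(t))=\xi(t)(Z(x(t)))+o(t).$$

This is a contradiction. □

Taking $U=\{0\}$ shows that every sharp minimizer of a locally Lipschitz definable function is nondegenerate. The next theorem is a version, adapted to Definition 2.5, of the genericity results in [5, 7, 9].

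**Theorem 4.3.** *Let $M\subset\mathbb R^N$ be a smooth definable submanifold, and let $f:M\to\mathbb R$ be locally Lipschitz and definable. For almost every $b\in\mathbb R^N$, every local minimizer of $f-\langle b,\cdot\rangle$ is nondegenerate.*

*Proof.* Choose countably many definable smooth local parametrizations $\psi$ of $M$, and closed balls $Q$ in their domains, so that the sets $\psi(\operatorname{int}Q)$ form a basis of the topology. It suffices to fix one pair $(\psi,Q)$ and consider minimizers over $Q$ that lie in its interior.

Let $F=f\circ\psi$ on $Q$. Extend it to $\mathbb R^n$ by composing with the projection onto $Q$, and take strata as in the projection formula. The function

$$\varphi(b)=\max_{x\in Q}\{\langle b,\psi(x)\rangle-F(x)\}$$

is convex and definable. By cell decomposition, almost every $b$ has a neighborhood on which the following hold: $\varphi$ is $C^2$; the maximizer $x(\cdot)$ is unique and satisfies $\psi(x(\cdot))=\nabla\varphi$; and $x(\cdot)$ is a $C^1$ map of constant rank into a single stratum $S$.

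Fix such a $b$ with $x(b)\in\operatorname{int}Q$, and translate coordinates so that $x(b)=0$. Let $\Delta$ denote $F-\langle b,\psi\rangle$ minus its value at $0$. Put

$$U=\operatorname{range}Dx(b)\subset T_0S,\qquad V=U^\perp,\qquad K=\ker Dx(b).$$

The matrix $\nabla^2\varphi(b)=D\psi(0)Dx(b)$ is symmetric and $D\psi(0)$ is injective. Hence $K=(D\psi(0)U)^\perp$.

The definition of $\varphi$ gives, for $x\in Q$ and every $e$,

$$\Delta(x)\ge\langle e,\psi(x)-\psi(0)\rangle-\big[\varphi(b+e)-\varphi(b)-\langle\nabla\varphi(b),e\rangle\big]. \tag{4.1}$$

The bracket is $O(|e|^2)$. Taking $e$ to be a small fixed multiple of $\psi(x)-\psi(0)$ proves quadratic growth.

The set of tilts for which $0$ is a maximizer is convex. By the constant rank theorem, it is near $b$ a manifold with tangent space $K$. It therefore contains a neighborhood of $b$ in $b+K$. So the bracket in (4.1) vanishes for small $e\in K$, and there are $c,c'>0$ such that

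$$\Delta(x)\ge c\,|\operatorname{proj}_K(\psi(x)-\psi(0))|\ge c'|v|-C|x|^2.$$

The last inequality holds because $\operatorname{proj}_KD\psi(0)$ has kernel exactly $U$. Together with quadratic growth, this proves (N1).

The gradient of $\Delta|_S$ vanishes at $0$, and the tilt $\langle b,\psi\rangle$ has a Lipschitz gradient. Since $U\subset T_0S$, the projection formula gives (N2). Lemma 4.2 gives (N3). □

## References

[1] F. Atenas, C. Sagastizábal, P. J. S. Silva, M. Solodov, *A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods*, SIAM J. Optim., 33 (2023).

[2] P. Bianchi, W. Hachem, S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, Math. Oper. Res., 49 (2024).

[3] M. C. Biggs, *Minimization algorithms making use of non-quadratic properties of the objective function*, J. Inst. Math. Appl., 8 (1971).

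[4] J. V. Burke, A. S. Lewis, M. L. Overton, *The speed of Shor's R-algorithm*, IMA J. Numer. Anal., 28 (2008).

[5] D. Davis, D. Drusvyatskiy, L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, Found. Comput. Math. (2025).

[6] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020).

[7] D. Davis, L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, Found. Comput. Math., 25 (2025).

[8] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996).

[9] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016).

[10] B. Gebken, *Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods*, arXiv:2410.01382.

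[11] J. Guo, A. S. Lewis, *Nonsmooth variants of Powell's BFGS convergence theorem*, SIAM J. Optim., 28 (2018).

[12] J. Guo, A. S. Lewis, *Rescaling nonsmooth optimization using BFGS and Shor updates*, preprint, 2018.

[13] X. Y. Han, A. S. Lewis, *Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization*, SIAM J. Optim., 33 (2023).

[14] S. Hosseini, W. Huang, R. Yousefpour, *Line search algorithms for locally Lipschitz functions on Riemannian manifolds*, SIAM J. Optim., 28 (2018).

[15] W. Huang, K. A. Gallivan, P.-A. Absil, *A Broyden class of quasi-Newton methods for Riemannian optimization*, SIAM J. Optim., 25 (2015).

[16] C. Lemaréchal, F. Oustry, C. Sagastizábal, *The U-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000).

[17] A. S. Lewis, M. L. Overton, *Nonsmooth optimization via quasi-Newton methods*, Math. Program., 141 (2013).

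[18] D.-H. Li, M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization*, J. Comput. Appl. Math., 129 (2001).

[19] S. S. Oren, D. G. Luenberger, *Self-scaling variable metric (SSVM) algorithms, Part I*, Management Sci., 20 (1974).

[20] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM–AMS Proc. 9, 1976.

[21] A. Shapiro, *On a class of nonsmooth composite functions*, Math. Oper. Res., 28 (2003).

[22] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[23] E. Tovbis, V. Krutikov, L. Kazakovtsev, *Newtonian property of subgradient method with optimization of metric matrix parameter correction*, Mathematics, 12 (2024).

[24] Y. Xie, *BFGS on convex nonsmooth functions: convergence and failure*, arXiv:2611.39599.

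[25] *Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data*, arXiv:2612.20730.
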